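# Planar Reach-Avoid Games with Three Defenders Are Undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a multiplayer reach-avoid game, a team of defenders tries to keep attackers out of a target set in a planar domain with obstacles. Chen, Zhou and Tomlin obtained a guarantee for the defenders from a maximum matching of one-on-one outcomes. The guarantee is conservative, because it ignores attackers that several defenders could stop together. In this paper, we show that no algorithm can remove this conservatism. For every rational capture radius, including zero, we construct one polygonal domain with holes and one disconnected target, both with rational coordinates. In this domain it is undecidable, given the initial positions, whether three defenders can stop one attacker of the same speed. This remains true when all pairwise outcomes are known, and when the input includes a ball of initial states on which the winner is constant.

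## I. Introduction

Multiplayer reach-avoid games set attackers, who try to reach a target, against defenders, who try to capture them or hold them off forever. The Hamilton-Jacobi-Isaacs (HJI) approach treats such games on a grid whose size is exponential in the number of players. Chen, Zhou and Tomlin [1] therefore solve only the 1 vs. 1 games, by the HJI approach or by a conservative "path defense" test, and combine the outcomes by maximum matching. Later work adds sufficient conditions for coalitions of defenders to win among polygonal obstacles [2]. It is natural to ask whether such guarantees can be made exact, at least for small teams.

Without obstacles, the game against one attacker does have an exact solution. Defenders who are at least as fast as the attacker win precisely when his dominance region misses the target [3], [4]. With obstacles, the known lower bounds concern coalition size [3] or the running time needed for related games. Reif and Tate [5] proved EXPTIME-hardness for a pursuit game in three dimensions. Abel et al. [6] proved PSPACE-hardness for an escape game with unboundedly many players. The guarding game on graphs is E-complete [7], but polynomial for a fixed number of guards. Undecidability is known when control functions are supplied as programs [8], so that the computation is carried by the controls. We know of no published undecidability result for bounded-speed players in a planar polygon.

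We prove such a result for one attacker and three defenders in a single fixed domain. The attacker runs laps on a loop, and the defenders must keep pace on a second loop, because he repeatedly passes side corridors that lead to the target. Their three time lags store the state of a counter machine. A forced detour multiplies a lag by a constant, and a target segment that two defenders must share compares two lags. The defenders survive if and only if the machine runs forever.

Several ingredients are borrowed. The arithmetic form of the halting problem is due to Minsky and Conway [9], [10]. Storing a machine's memory in exponentially small quantities is standard for hybrid systems [11], [12]. Playing against a retracted "shadow" comes from cops and robbers [13], and our retractions and tracking rules use the level set images of [1]. The joint defense of a line by two players is studied in [14].

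## II. The Reach-Avoid Problem

### A. The Game with Three Defenders

A *rational polygonal domain* $\Omega_{\rm free}$ is a compact connected planar region bounded by finitely many disjoint simple polygons with rational vertices. One attacker ("he") and three defenders (each "she") move in $\Omega_{\rm free}$ with speed at most 1. As in [1], the attacker is captured when his Euclidean distance to some defender is at most $R_C$. He *succeeds* if he reaches the compact target $\mathcal T$ strictly before being captured.

The *defenders win* if they have a nonanticipative strategy against which no attacker trajectory succeeds. The *attacker wins* if he has a strategy that observes the defenders at a discrete sequence of times and succeeds against all their trajectories. Two such strategies can be played against each other, so at most one side wins.

### B. The Main Result

We address two questions:

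1. Given the initial state, can an algorithm determine the winner?
2. Given also the pairwise outcomes, can it determine whether the matching guarantee is optimal?

Let $M_1,M_2,\dots$ be the Turing machines, run on empty input.

**Theorem 1.** *For every rational $R_C\ge0$ there are a rational polygonal domain $\Omega_{\rm free}$, a target consisting of finitely many rational points and segments, and a computable sequence of balls $B_n\subset\Omega_{\rm free}^4$, with rational centers and positive rational radii, such that from every initial state in $B_n$:*

1. *the attacker wins if $M_n$ halts;*
2. *the defenders win if $M_n$ does not halt;*
3. *the attacker wins if only one or two of the defenders take part.*

## III. Lag Programs

### A. A Counter Machine

**Proposition 1** (after [9], [10]). *There are an integer $m\ge2$, a set $Q\subset\{0,\dots,m-1\}$ and integers $\alpha_r>m$, $\beta_r\ge0$ for $r\in Q$, such that the partial map*
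$$F(mh+r)=\alpha_rh+\beta_r\qquad(r\in Q)$$
*satisfies $F(N)>N$ for $N\ge1$ in its domain. Moreover, there are computable integers $N_n\ge1$ such that the orbit of $N_n$ is infinite exactly when $M_n$ does not halt.*

*Proof.* Fix a universal register machine [9]. Assign a prime to each instruction and each register, and let $m$ be their product. Encode a state as the prime of its instruction, times the register primes raised to the register contents. A step multiplies the code by a fraction that depends only on the code modulo $m$. The denominator divides both $m$ and the code.

Let $Q$ consist of the residues that encode a non-halting instruction. Let $F$ perform the step and also multiply by a fixed prime larger than $m$, which does not affect the simulation. Then $F(N)=c_rN$ with $c_r>1$, and $\alpha_r=mc_r$ and $\beta_r=rc_r$ are integers. ∎

We iterate $F$ with a nondeterministic machine that has counters $a,b$ and states $\{*\}\cup Q$.

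| Transition | Change in $(a,b)$ | Required afterwards |
|---|---|---|
| $*\to*$ | $(-m,1)$ | $a\ge0$ |
| $*\to r$ | $(-r,0)$ | $a=0$ |
| $r\to r$ | $(\alpha_r,-1)$ | $b\ge0$ |
| $r\to*$ | $(\beta_r,0)$ | $b=0$ |

Starting from $(*,N,0)$ with $N=mh+r$, the machine either gets stuck or reaches $(*,F(N),0)$ after $2h+2$ transitions. The latter is possible exactly when $r\in Q$. So the machine has an infinite run from $(*,N_n,0)$ exactly when $M_n$ does not halt.

### B. From Counters to Lags

Let $\lambda=3/4$, and let $\eta>0$ be a small rational number.

**Definition 1. Lag program.** A *configuration* is a pair $(\ell,\varepsilon)\in\mathbb Z^3\times\mathbb R^3$. Its *lag vector* is $y=10\ell+\varepsilon$. A lag program is a finite list of instructions, each with a *base* $g\in\mathbb Z^3$. If $\ell_k<g_k$ for some $k$, the configuration is *exempt* and passes the instruction unchanged. Otherwise the instruction acts according to its type.

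- *Move, with $I\subset\{1,2,3\}$.* Choose $i\in I$ with $\ell_i=g_i$, add 1 to $\ell_i$, and replace $\varepsilon_i$ by $\mu\varepsilon_i+\nu$. The instruction specifies $(\mu,\nu)$ as one of $(1,0)$, $(\frac34,0)$, $(\frac43,0)$, $(\frac34,\frac\eta4)$. The last kind is a *refresh*.
- *Threshold test of $i\in\{1,3\}$.* Require $\varepsilon_i\le6\eta/5$.
- *Comparison test of $i\in\{1,3\}$.* Require $(1.21+\varepsilon_i)(1+\varepsilon_2)\le1.21$.

The run ends if no choice exists or a requirement fails. After the last instruction, a fixed integer $T$ is subtracted from each coordinate of $\ell$, and the list is repeated.

Put $\varepsilon^n=\eta(\lambda^{N_n},-\lambda^{N_n},1)$.

**Lemma 1.** *For every $K>0$ there are $\eta$ and a lag program with the following properties for all $n$.*

1. *In runs from $(0,\varepsilon^n)$, the vector $\ell$ stays in a finite set independent of $n$, and $|\varepsilon_i|\le1/100$. At every test, the configuration is exempt or has $\ell=g$.*
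2. *If $M_n$ halts, there is no infinite run from $(0,\varepsilon^n)$.*
3. *If $M_n$ does not halt, some sequence of choices gives an infinite run. This run remains valid, and satisfies property 1, if each initial $\varepsilon_i$ is changed by at most 1% and each move adds an arbitrary error of size at most $K\varepsilon_i^2$ to the coordinate it changes.*

*Proof.* **Control states.** We first use only moves with $(\mu,\nu)=(1,0)$. Call the values that $\ell$ can have at a given point of the program *tokens*. We write the program in *beats*. At the start of a beat all tokens have the same coordinate sum, and the beat adds a unit vector $e_i$ to each.

View tokens as points of the planar lattice $\Lambda=\mathbb Z^3/\mathbb Z(1,1,1)$, with norm $\max_i\ell_i-\min_i\ell_i$. The move with base $\ell$ and $I=\{i\}$ sends the token $\ell$ to $\ell+e_i$. A token at distance at least 10 from $\ell$ has some coordinate at least 4 below that of $\ell$. It is therefore exempt, before and after its own step. Well-separated tokens thus move independently, and the following operations are available.

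- *Resting and traveling.* The steps $e_1,e_2,e_3$ return a token to its place in $\Lambda$. Three equal steps displace it by $3e_i$, and sums of these displacements give all of $3\Lambda$. Hence tokens that are far enough apart can be carried around one another, one at a time, to any well-separated places in $3\Lambda$.
- *Splitting.* The move with base $\ell$ and $I=\{1,2\}$ produces $\ell+e_1$ and $\ell+e_2$. These continue to $\ell+je_1$ and $\ell+je_2$ for a large multiple $j$ of 3. Each is exempt from the other's moves, since each has one smaller coordinate.
- *Merging.* In the same way, $\ell-je_1$ and $\ell-je_2$ approach each other until $j=1$. The move with base $\ell-e_1-e_2$ and $I=\{1,2\}$ then forces both to $\ell$.

Give each machine state a home in $3\mathbb Z^3$ with coordinate sum zero. Put the homes far apart, with that of $*$ at 0. The program splits each home token into one token for each outgoing transition, and lets these rest. It then merges tokens whose transitions have the same destination, and carries each result to the home of that destination. If this takes $3T$ beats, the final subtraction restores coordinate sum zero. One pass through the program therefore selects exactly one transition.

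**Counters.** We represent the counters by
$$\varepsilon=\eta\,(\lambda^a,\,-\lambda^{a+b},\,\lambda^b).\tag{1}$$
A resting token makes moves in all three coordinates. We give the necessary number of these moves $\mu=3/4$ or $\mu=4/3$, so that each exponent changes monotonically to its new value. No exponent falls below $-m$, so $|\varepsilon_i|\le1/200$ for small $\eta$. We then insert tests between beats, with base at the token.

The threshold test of 1 passes exactly when $a\ge0$, since $1<6/5<4/3$. Suppose it has passed, and consider the comparison test of 3. Put $c=-\varepsilon_2$. If $a=0$, then $\varepsilon_3=c$ and the test passes. If $a\ge1$, the tested product is at least
$$(1.21+\tfrac43c)(1-c)>1.21,$$
so the test fails. The two tests together thus enforce $a=0$. After them we refresh $\varepsilon_1$, which leaves its value $\eta$ unchanged. We treat $b$ in the same way, with 1 and 3 exchanged. This proves properties 1 and 2, and property 3 without errors.

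**Errors.** Consider the infinite exact run, and let $\chi_i$ be the relative error in coordinate $i$ of a perturbed run. Every test still passes as long as all $\chi_i\le1/20$, because $1.05<1.2$ and $1.05<1.21\cdot0.95$. Under the same condition, a move increases $\chi_i$ by at most $2K|\varepsilon_i|$, where $\varepsilon_i$ is the exact value. A refresh also multiplies the previous error by $3/4$.

One pass has at most $3T$ moves, and during it $|\varepsilon_i|$ stays between its initial and final values. Between refreshes of $\varepsilon_1$, and before the first, the counter $a$ takes each value at most four times at the ends of passes. The same holds for $b$ and $\varepsilon_3$. So the sum of $|\varepsilon_i|$ over the moves in such an interval is at most $C\eta$ for $i=1,3$, where $C$ depends only on $m$ and $T$.

For $i=2$, we have $a+b\ge h$ during the $2h+2$ transitions from $N=mh+r$ to $F(N)$. Each $h$ occurs at most $m$ times, since $N$ increases. After enlarging $C$, the sum over the entire run is at most
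$$3Tm\eta\sum_{h\ge0}(2h+2)\lambda^h\le C\eta .$$

Choose $\eta$ with $2KC\eta\le1/100$. By induction, $\chi_2\le2/100$ throughout. For $i=1,3$, the error just after a refresh is at most $\frac34\cdot\frac4{100}+\frac1{100}=\frac4{100}$. It is then at most $1/20$ until the next refresh. ∎

## IV. The Domain

We first build a *network* $X$ from finitely many disjoint triangles and segments, called *pieces*. They are joined at their vertices by polygonal arcs, called *corridors*. We write $\operatorname{dist}$ for shortest-path distance in $X$. In Section IV-D we enlarge $X$ to a polygonal domain.

### A. The Loop and the Highway

Fix the program of Lemma 1, using the absolute constant $K$ of Lemma 2 below. Let it have $G$ instructions; by adding rests we may assume $G\ge25$. Choose an integer $W\ge10T$ such that all coordinates of all bases and tokens, multiplied by 10, lie in $[-W+100,W-100]$. For a large integer $S\ge100W$, put
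$$P=100S,\qquad H=1000P,\qquad L=(4G+1)P,\qquad o_i=10iS .$$

The network has two cycles. The attacker's *loop* has length $L$ and arc-length coordinate $t$, which also serves as time. The defenders' *highway* has length $L-10T$ and coordinate $z$.

**Definition 2. Lag.** Defender $i$, at highway position $z$ at time $t$, has lag $t+o_i-z$. We call the neighborhood of $z=t+o_i$ *slot $i$*.

At the end of each lap we subtract $L$ from $t$ and $L-10T$ from $z$. This lowers every lag by $10T$, as in Definition 1.

There are *gates* at $t=P,2P,\dots,4GP$, in *blocks* of four. The first gate of the $j$th block represents the $j$th instruction. The other three are *roll calls* for slots 1, 2 and 3, in that order.

```
loop      ----------------V---------------->  attacker
                          |
                        target
                 +--------+--------+
highway   -------A--------A--------A------->  defenders
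              slot 1   slot 2   slot 3
```
*Fig. 1. A gate, with its junction (V) and three stations (A).*

### B. Stations

**Definition 3. Station.** A station is a triangle whose base $[u,u']$ is part of the highway, with $z(u)<z(u')$. It has an apex $q$ and a radius $\rho$. The *shortfall* of a point $x$ at the station is $\operatorname{dist}(x,q)-\rho$.

A point $x$ of the triangle has two level set images on the highway:
$$\zeta(x)=z(u)+\|x-u\|,\qquad \zeta'(x)=z(u')-\|x-u'\| .$$
On the highway put $\zeta=z$. Then $\zeta$ is locally 1-Lipschitz. A defender $i$ at $x$ has lag $t+o_i-\zeta(x)$ and *exit lag* $t+o_i-\zeta'(x)$. The exit lag is her lag after running straight to $u'$.

A gate at time $t$ uses two kinds of station in slot $i$.

A *plain station with threshold $\theta$* is a 3-4-5 triangle with $z(u)=t+o_i+S$ and $\rho=S+\theta+\|q-u\|$. If defender $i$ has lag $y$ at time $t$, the Lipschitz property gives
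$$\text{shortfall}\ \ge\ y-\theta ,\tag{2}$$
with equality when she is on the highway before $u$.

A *detour station* for a move is defined from $q=(0,24)$, $\rho=12$, the point $\xi=(0,12)$, and the following base.

| $\mu$ | $u$ | $u'$ | Extra length of the path $u\,\xi\,u'$ |
|---|---|---|---|
| $3/4$ | $(-16,0)$ | $(9,0)$ | 10 |
| $1$ | $(-9,0)$ | $(9,0)$ | 12 |
| $4/3$ | $(-9,0)$ | $(16,0)$ | 10 |

Scale the figure, including $\rho$, so that the extra length is $10+\nu$. Place it so that $\xi$ has lag $10g_i$ at time $t$.

**Lemma 2.** *For a point $x$ of a detour station at time $t$, write its lag as $10g_i+\epsilon$ and its exit lag as $10(g_i+1)+\epsilon'$.*

1. *If $\|x-q\|\le\rho$, then $\epsilon<9$ and $\epsilon'\ge\mu\epsilon+\nu$.*
2. *Every $\epsilon\in[-\frac1{100},\frac1{100}]$ is attained by a point with $\|x-q\|\le\rho$, $\|x-\xi\|\le\frac1{10}$ and $|\epsilon'-\mu\epsilon-\nu|\le K\epsilon^2$. Here $K$ is an absolute constant.*

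*Proof.* By the placement of the station,
$$\epsilon=\|\xi-u\|-\|x-u\|,\qquad \epsilon'-\nu=\|x-u'\|-\|\xi-u'\| .$$
Hence $\epsilon'-\mu\epsilon-\nu=f(x)-f(\xi)$, where $f(x)=\mu\|x-u\|+\|x-u'\|$. The scale factor lies in $[5/6,1.01]$, so it suffices to compute in the unscaled figure.

The function $f$ is convex. In each row of the table its gradient at $\xi$ points vertically upward. The disk $\|x-q\|\le12$ lies at height at least 12, so $f(x)\ge f(\xi)$ there. Also $\|x-u\|\ge12$ and $\|\xi-u\|\le20$, which gives $\epsilon<9$ after scaling.

For the second claim take $x(w)=(w,12+w^2/12)$ with $|w|\le1/20$. These points lie in the disk. The derivative of $\|x(w)-u\|$ exceeds $1/2$, so each required $\epsilon$ is attained with $w=O(|\epsilon|)$. The curve is horizontal at $\xi$, so $f(x(w))-f(\xi)=O(w^2)$. ∎

### C. Gates

Roll call $i$ has a single plain station, in slot $i$, with threshold $W$. An instruction with base $g$ has a plain station in every slot $k$, with threshold $\theta_k=10g_k-5$, modified as follows.

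- A move has, in addition, a detour station in each slot $i\in I$.
- A threshold test of $i$ has $\theta_i=10g_i+6\eta/5$.
- A comparison test of $i$ has $\theta_i=10g_i-1.21$ and $\theta_2=10g_2-1$.

Every gate also has a *junction*, a triangle $vv'v''$. Its side $[v,v']$ is the part $[t,t+1]$ of the loop, $\|v-v''\|=1$, and its angle at $v$ is $\varphi_A=\arccos(-24/25)>160^\circ$.

Let $R\ge0$ be a small rational number, which will be the capture radius. We connect the junction and the stations to the target in one of two ways. Wherever corridors merge, they do so in pairs at 3-4-5 triangles, and each merged corridor has length $P$.

**Point gates.** Every gate other than a comparison has a single target point $p$. A corridor leads from $v''$ to $p$, and the route from $v$ to $p$ has length $H-R$. Corridors from the station apexes merge and reach $p$ from the other side. For each station, the route from $q$ to $p$ has length $H-\rho$.

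**Comparison gates.** A comparison gate has a triangular *room* with apex $(0,1.1)$ and base $[-\frac12,\frac12]\times\{0\}$. This base is the gate's target. The corridor from $v''$ ends at the apex, and the route from $v$ to the apex has length $H-R$. The station in slot $i$ is connected to the left end of the base, and the other two to the right end. For each station, the route from $q$ to $(0,0)$ has length $H-\rho$.

The room compares two lags for the following reason. Suppose defenders have shortfalls $s_1,s_2>0$ on the left and right, with $|s_1-s_2|\le1/2$. Put $\sigma=(s_2-s_1)/2$ and $p=(\sigma,0)$. Both of their routes to $p$ have length
$$H+\frac{s_1+s_2}2=H+\sqrt{\sigma^2+s_1s_2},\quad\text{while}\quad \operatorname{dist}(v,p)+R=H+\sqrt{\sigma^2+1.21}.\tag{3}$$
So they arrive in time exactly when $s_1s_2\le1.21$.

The target $\mathcal T$ is the union of the targets of all gates. We make each isolated target point the midpoint of a straight piece of length 2. We do the same for the loop point $t=0$ and the highway points $z=o_1,o_2,o_3$. All corridors then have rational lengths of at least $S/2$, and those leaving station apexes have length at least $990P$.

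### D. From the Network to a Polygon

A *goal* is the target point of a point gate, or a point $(\sigma,0)$ of a room with $|\sigma|\le1/4$. Let $Z$ be the union, over all goals, of the last $0.8$ units of the shortest path from the gate's vertex $v$ to the goal.

**Lemma 3.** *For large $S$ and all sufficiently small rational $R\ge0$, the network can be drawn with rational coordinates inside a rational polygonal domain $\Omega_{\rm free}$ so that:*

1. *there is a retraction $\pi:\Omega_{\rm free}\to X$ that does not increase path lengths;*
2. *points of $\Omega_{\rm free}$ at Euclidean distance at most $R$ have path distance less than $1/20$, and path distance at most $R$ if one of them lies in $Z$.*

*Proof.* The pieces and corridors form a planar graph. It consists of two nested cycles and one tree for each gate, attached to both cycles in the same cyclic order.

Place the pieces far apart at rational positions, reflecting triangles where the embedding requires it. Draw the corridors as disjoint polygonal arcs whose segments have rational endpoints and lengths. Rational unit vectors are dense, so we can arrange an exterior angle greater than $180^\circ$ on one side of every bend and every attachment to a piece. This drawing does not depend on $S$. Take $S$ so large that every corridor is too short, and bring each to its prescribed length by inserting thin rectangular teeth.

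Now thicken the drawing in two steps. First replace each segment, other than the sides of triangles, by a thin rhombus with that segment as its long diagonal. Orthogonal projection retracts the rhombus onto the segment.

At each joint, two convex polygons now touch at a single point, with an exterior wedge of angle greater than $180^\circ$. Fill a small part of this wedge with a simple polygon that meets the rest exactly in two short edges at the joint. These edges form a path $\gamma$. It is a shortest path of the added polygon, since it bends at a reflex vertex.

Let $e$ be an end of $\gamma$, and let $d$ be path distance in the added polygon. Send $x$ to the point of $\gamma$ at arc length $\min\{d(x,e),|\gamma|\}$ from $e$. This map fixes $\gamma$ and does not increase lengths. The resulting region is a rational polygonal domain, and composing the retractions gives $\pi$.

For the second claim, carry out the construction with $R=0$. In the resulting domain, path distance is at most a constant times Euclidean distance. Near each point of the compact set $Z$, the domain is a disk or a half-disk. To pass to $R>0$, lower one tooth in each corridor leaving a vertex $v''$ by $R/2$. The vertices of the domain move continuously with $R$, so both facts persist with uniform constants for small $R$. They imply the claim. ∎

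Fix such $S$ and $R$, with $R=0$ if $R_C=0$ and $R>0$ otherwise. The *shadow* of a player at $x$ is $\pi(x)$. Shadows move in $X$ with speed at most 1.

## V. Solving the Game

Let $\delta=c_0\eta\lambda^{N_n}/400$, and let $B_n$ be the ball of radius $\delta$ about the following state. The attacker is at the loop point 0. Defender $k$ is at the highway point that has lag $\varepsilon^n_k+2\delta$ at time 0.

These points lie close to the centers of four rhombi. We choose the rational constant $c_0\in(0,1]$, independently of $n$, so that the disks of radius $\delta$ about them lie in those rhombi. Throughout this section, the game starts in $B_n$ and has capture radius $R$.

### A. The Attacker's Strategy

**Definition 4. Open gate.** A gate is open if, at its time $t$, it has a goal $p$ with $\operatorname{dist}(x,p)>\operatorname{dist}(v,p)+R$ for every defender's shadow $x$.

**Algorithm 1.**

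1. Walk to the loop point 0 and start the clock.
2. Run forward along the loop at full speed.
3. At the first open gate, run along the shortest path to such a goal $p$.

When computing lags and shortfalls, we treat a shadow in the corridor leaving a station's apex as standing at that apex.

**Lemma 4.** *Suppose the attacker finds no open gate in the first $j$ blocks. Then the program has a run of $j$ instructions from $(0,\varepsilon^n)$ whose final lag vector $y$ has this property: at the time $t$ when the next block begins, the shadow of each defender $k$ is within $20P$ of the highway point $z=t$ and has lag at least $y_k$.*

*If a defender is absent, the first block contains an open gate.*

*Proof.* When the clock starts, each shadow is within $2\delta$ of its position at the center of $B_n$. Its lag is therefore at least $\varepsilon^n_k$. Lags cannot decrease within a lap, because $\zeta$ is 1-Lipschitz. This gives the case $j=0$.

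Assume the claim at the start $t$ of a block, with configuration $(\ell,\varepsilon)$, and suppose the block has no open gate.

*Localization.* Until the next block, the shadows stay within $25P$ of $z=t$. Within $30P$ of that point, the network consists only of a stretch of highway, its stations, and initial parts of their corridors. Lags are thus well defined, and they are at least $-W$.

Any path of length at most $H+2$ from a shadow to a gate's target must use one of that gate's own station corridors, and cannot pass through the far end of another gate's. Consequently, a point gate is open if all shortfalls at its stations are positive. By (3), a comparison gate is open if all left shortfalls are at least $s_1>0$ and all right shortfalls are at least $s_2>0$, where $s_1s_2>1.21$ and $|s_1-s_2|\le1/2$.

*The roll calls.* Suppose a shadow has shortfall at most 5 at a station in slot $i$, at that station's gate time $t'$. Then $|\zeta-t'-o_i|\le3S$. The slots are $10S$ apart and lags are at least $-W$, so no defender can reach a slot ahead of her own.

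Roll call 3 must therefore be answered by defender 3. By (2), her lag is then at most $W$. By monotonicity it lay in $[-W,W]$ at all earlier times in the block, so she was near no other slot. Roll call 2 must then have been answered by defender 2, and in the same way roll call 1 by defender 1.

This proves the assertion about an absent defender. It also shows that at time $t$, only defender $k$ can have shortfall at most 5 in slot $k$.

All three lags lie in $[-W,W]$ during $[t,t+P]$. Each shadow therefore touches the highway in that interval, within $2P$ of $z=t$. The next block begins by time $t+5P$, so the bound $20P$ holds again.

*The instruction.* If $(\ell,\varepsilon)$ is exempt, monotonicity of the lags completes the step. Otherwise $\ell\ge g$, and (2) gives shortfall greater than 4 at every station with threshold $10g_k-5$. There are three cases.

- At a threshold test, $\ell=g$. The gate is not open, so defender $i$ has shortfall at most 0. Then (2) gives $\varepsilon_i\le6\eta/5$.
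- At a comparison test, $\ell=g$. By (2), the left shortfalls are at least $1.21+\varepsilon_i$ and the right shortfalls are at least $1+\varepsilon_2$. The gate is not open, so the product of these numbers is at most $1.21$.
- At a move, some defender $i\in I$ has shortfall at most 0 at her detour station. Her shadow lies in its triangle, since $u$ and $u'$ are farther than $\rho$ from $q$. Lemma 2 gives $\ell_i=g_i$ and an exit lag of at least $10(g_i+1)+\mu\varepsilon_i+\nu$. She can advance only through $u'$, so her lag at time $t+P$ is at least this exit lag. We choose this $i$.

In each case the run extends by one instruction, and the lag bounds are preserved. ∎

**Lemma 5.** *If the attacker finds an open gate, Algorithm 1 succeeds.*

*Proof.* Until he leaves the loop, Lemma 4 keeps the shadows within $25P$ of the highway, so Lemma 3 excludes capture. During his final run, every defender's shadow $x$ satisfies
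$$\operatorname{dist}(x,p)>\operatorname{dist}(x_A,p)+R,$$
where $x_A\in X$ is his position. Hence $\operatorname{dist}(x,x_A)>R$. The path distance from the defender herself to $x_A$ is at least $\operatorname{dist}(x,x_A)$, so by Lemma 3 he is not captured in $Z$.

Before he enters $Z$, he and all the shadows are more than $0.8$ from $p$. The gate's whole target lies within $0.75$ of $p$. So no shadow has crossed that target, and he is more than $1/20$ from it. His run takes less than $H+2$, which is too short for a shadow to come near the loop through another gate. Thus $\operatorname{dist}(x,x_A)\ge1/20$, and Lemma 3 again excludes capture. ∎

### B. The Defenders' Strategy

The defenders must also handle an attacker who stops, turns back, cuts across a junction or leaves $X$. We first fix their response to steady running, and then extend it to all of these motions.

**Lemma 6.** *If $M_n$ does not halt, the defenders win.*

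*Proof.* **The schedule.** Unroll the loop into a line. The attacker's shadow starts at a coordinate $t_0$ with $|t_0|\le\delta$. We define trajectories $x_k:\mathbb R\to\Omega_{\rm free}$ of speed at most 1, with $x_k(t_0)$ the initial position of defender $k$.

She walks to her position at the center of $B_n$ and leaves it at time $2\delta$. Her lag is then $\varepsilon^n_k+4\delta$, which is within 1% of $\varepsilon^n_k$. From then on she runs along the highway at full speed, except for detours.

The detours follow the choices in Lemma 1(3). When a move chooses $i$, defender $i$ runs from $u$ to the point given by Lemma 2(2) for her lag, and then to $u'$. She reaches that point exactly at the gate time. The lags form a perturbed run, so by Lemma 1 this can be continued forever and every test is passed.

In the laps before time 0, all defenders run with lag $-W$, pausing for $10T$ at each change of lap. After the last gate before time 0, each runs on to her initial position and waits there until $t_0$.

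By the equality case of (2), one of the following holds at every gate time.

1. Some defender has shortfall at most 0 at a station of the gate. This covers roll calls, negative times, exempt configurations, moves and threshold tests.
2. The gate is a comparison, and two defenders have left and right shortfalls $s_1,s_2>0$ with $s_1s_2\le1.21$ and $|s_1-s_2|\le1/2$.

Call the defender or defenders concerned the *servers*, and choose an *anchor* $p$ as follows. At a point gate it is the target point. At a room in case 1, it is the end of the base opposite the server's entrance. In case 2 it is the point used in (3).

In every case, each server has a route to $p$ through her station of length at most $\operatorname{dist}(v,p)+R$. Together, these routes contain the gate's whole target.

**The extension.** Let $\widetilde X_A$ be the unrolled loop together with its junctions, and the corridors and rooms from each $v''$ up to the target. We extend $x_k$ to a map $\Phi_k:\widetilde X_A\to\Omega_{\rm free}$ that does not increase path lengths.

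On the junction at time $t$, put $\Phi_k(x)=x_k(t+\|x-v\|)$, unless defender $k$ serves at a detour station. A server at a plain station has then covered one unit of her route when $x=v''$.

For a server at a detour station, let $\varphi_D$ be the angle at $x_k(t)$ between the directions to $u'$ and to $q$. At $\xi$ this angle is at most $\arccos(-4/5)<144^\circ$. Since $\|x_k(t)-\xi\|\le1/10$, we have $\varphi_D<150^\circ<\varphi_A$.

Give the junction polar coordinates $(r,\varphi)$ about $v$, with $\varphi=0$ toward $v'$. Send $(r,\varphi)$ to the point at distance $r$ from $x_k(t)$, at angle $\varphi\varphi_D/\varphi_A$ from the direction of $u'$ toward that of $q$. This map preserves radial lengths and shrinks angular ones. Its image lies in the station, because $r\le1$ and $\xi$ is more than 3 from the station's sides. It agrees with $x_k$ on $[v,v']$, and sends $v''$ one unit along her route.

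Beyond $v''$, a defender who is not a server stays at $\Phi_k(v'')$. For a server, let $d_0\le\operatorname{dist}(v'',p)+R$ be the length of the rest of her route. Let $\Phi_k(x)$ be the point of the route whose remaining length is
$$\min\{d_0,\ \operatorname{dist}(x,p)+R\}.$$
This is continuous at $v''$ and does not increase lengths. If $x$ is a target point on her route, then $\Phi_k(x)$ is within path distance $R$ of $x$.

**The strategy.** Lift the trajectory of the attacker's shadow to $\widetilde X_A$, and let defender $k$ occupy its image under $\Phi_k$. This is admissible and nonanticipative.

When the shadow first reaches $\mathcal T$, some defender is within path distance $R$ of it. From then on she follows the shadow's trail and stays within that distance. The attacker coincides with his shadow whenever he is in $\mathcal T$. So he cannot reach $\mathcal T$ before being captured. ∎

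### C. Proof of Theorem 1

Suppose $M_n$ halts. By Lemma 1 the program has no infinite run. The runs built in Lemma 4 extend one another, so Algorithm 1 must find an open gate, and it succeeds by Lemma 5. If a defender is absent, it finds an open gate in the first block, whether or not $M_n$ halts. If $M_n$ does not halt, the three defenders win by Lemma 6.

The domain and target do not depend on $n$, and $B_n$ is computable from $N_n$. Finally, if $R_C>0$, scale all lengths by the rational factor $R_C/R$. ∎

## VI. Application to Pairwise Outcomes

Fix the domain and target of Theorem 1. For every state in every $B_n$, the bipartite graph of pairwise outcomes has no edges. The matching method of [1] therefore guarantees to stop no attacker. Exact solutions of the two-defender subgames would not improve this.

**Corollary 1.** *No algorithm, given a rational initial state and its exact pairwise outcomes, decides whether the defenders can do better than the maximum matching. This holds even if it is also given a rational ball about that state on which the winner is constant.*

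*Proof.* On $B_n$, the defenders can do better exactly when $M_n$ does not halt. ∎

Call an algorithm *conservative* if it certifies a rational initial state only when the defenders win from it. It may run forever on states that it does not certify.

**Corollary 2.** *For every conservative algorithm there are infinitely many $n$ such that the defenders win from all of $B_n$, but the algorithm certifies no state of $B_n$.*

*Proof.* The set of $n$ for which some rational state of $B_n$ is certified is recursively enumerable. It is contained in the set of non-halting machines, which is not recursively enumerable. So the difference of the two sets is infinite. ∎

In particular, no computable valid guarantee on the number of attackers stopped is always within a fixed positive factor of the optimum. Nor is there a computable rule for choosing an HJI grid that is guaranteed to give the correct winner at the center of $B_n$.

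## VII. Conclusion and Future Work

Pairwise outcomes were introduced to avoid the cost of solving a multiplayer game exactly. We showed that among polygonal obstacles an exact method does not exist at any cost, already for one attacker and three equally fast defenders in a fixed domain. Every conservative method misses whole balls of states that the defenders win.

The construction uses a disconnected target and exact corridor lengths. It tolerates small changes in the initial state, with a tolerance that depends on $n$, but we do not claim stability under changes of the obstacles or the speeds. The proof also needs all three lags in (1), so it does not settle the cases of one or two defenders. These cases, together with convex targets and simply connected domains, are the natural next questions.

## References

[1] M. Chen, Z. Zhou and C. J. Tomlin, "Multiplayer reach-avoid games via pairwise outcomes," *IEEE Trans. Automatic Control*, vol. 62, 2017. arXiv:1611.00450.

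[2] R. Yan, S. Mi, X. Duan, J. Chen and X. Ji, "Pursuit winning strategies for reach-avoid games with polygonal obstacles," arXiv:2403.06202.

[3] T. Zhao and Z. Ji, "Helly numbers of reach-avoid games," arXiv:2612.25999.

[4] S. Ivanov and E. Koshkin, "Discrete-time optimal pursuit in reach-avoid games," arXiv:2612.07371.

[5] J. H. Reif and S. R. Tate, "Continuous alternation: The complexity of pursuit in continuous domains," *Algorithmica*, vol. 10, 1993.

[6] Z. Abel, H. Akitaya, E. D. Demaine, M. L. Demaine, A. Hesterberg, J. S. Ku and J. Lynch, "Escaping a polygon," arXiv:2007.08965.

[7] R. Šámal and T. Valla, "The guarding game is E-complete," arXiv:1112.6140.

[8] G. Ibragimov, B. Khoussainov and A. Pauly, "Computability aspects of differential games in Euclidian spaces," arXiv:1903.00688.

[9] M. Minsky, *Computation: Finite and Infinite Machines*. Prentice-Hall, 1967.

[10] J. H. Conway, "Unpredictable iterations," in *Proc. Number Theory Conference*, Boulder, 1972.

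[11] E. Asarin, O. Maler and A. Pnueli, "Reachability analysis of dynamical systems having piecewise-constant derivatives," *Theoretical Computer Science*, vol. 138, 1995.

[12] T. A. Henzinger, P. W. Kopke, A. Puri and P. Varaiya, "What's decidable about hybrid automata?" *J. Computer and System Sciences*, vol. 57, 1998.

[13] M. Aigner and M. Fromme, "A game of cops and robbers," *Discrete Applied Mathematics*, vol. 8, 1984.

[14] R. Yan, Z. Shi and Y. Zhong, "Reach-avoid games with two defenders and one attacker: An analytical approach," *IEEE Trans. Cybernetics*, vol. 49, 2019.
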